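# The Limits of Likelihood-Ratio Optimism in Preferential Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the regret of POP-BO, the optimistic preferential Bayesian optimization algorithm of Xu et al. (2024), can be reduced by a better choice of its likelihood threshold. For the Matérn-$\nu$ kernel on $[0,1]^d$, consider all nondecreasing thresholds that cover the true function with a constant-factor margin. We prove that the best worst-case regret among them is $\Theta(T^{(\nu+2d)/(2\nu+2d)})$, for every $\nu$ and $d$. This is polynomially worse than what other algorithms achieve from the same feedback. We then show that giving up coverage is not a general remedy. On a domain of $d$ points, every threshold rule that stays above $C\log d$ has regret $\Omega(d\sqrt T)$, even if the rule knows the true function, while $\mathcal O(\sqrt{dT})$ is achievable. Both lower bounds are tight up to constants. They have a common cause: the norm-constrained maximum likelihood estimator spends its norm on fitting noise.

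## 1. Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a surrogate and using its uncertainty to select queries. When the function is a person's utility, the available feedback is often a comparison of two candidates. This setting is known as *preferential* BO.

Xu et al. (2024) proposed the POP-BO algorithm for it. POP-BO keeps all functions of bounded norm whose log-likelihood is within a *threshold* $\beta_t$ of the maximum. It then queries the point with the largest plausible advantage over the previous query. With a threshold of order at least $\sqrt t$, they proved regret $\tilde{\mathcal O}(T^{3/4})$ for the linear and squared exponential kernels. Their Matérn bound is larger, and is sublinear only when $\nu$ is at least of order $d^2$.

Their threshold comes from a covering argument that can be sharpened, so one may hope that the right threshold makes POP-BO order-optimal. We show that there are polynomial limits to this. We first review the related work.

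**Preferential BO.** In terms of the maximum information gain $\gamma_T$, Pásztor et al. (2024) obtain regret $\tilde{\mathcal O}(\gamma_T\sqrt T)$. Ben Yahmed et al. (2026a) obtain a leading term of the same order from likelihood-ratio sets and a different selection rule. The elimination method of Kayal et al. (2025) achieves $\tilde{\mathcal O}(\sqrt{\gamma_TT})$. These upper bounds do not determine what POP-BO itself can achieve.

**Lower Bounds for Optimism.** The closest work is by Wang and Zhang (2023). Under a confidence assumption with a constant-factor margin, they prove that GP-UCB is suboptimal for Matérn kernels *if* its optimism level grows polynomially. We prove that coverage *forces* polynomial growth for POP-BO, and then adapt their argument to obtain the exact regret. Y. Xu (2026) uses weighted basis vectors to separate two calibrated GP-UCB rules from the minimax rate. Rajaraman et al. (2023) prove that Eluder-UCB is suboptimal with its standard radius and unfavorable tie-breaking. Lattimore and Szepesvári (2017) show that optimism can miss the instance-optimal asymptotic rate.

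**Confidence Sets under Adaptive Sampling.** Lattimore (2023) and Hu and Simchi-Levi (2026) construct sampling rules that force wide confidence intervals. Here the sampling rule cannot be chosen, since it is POP-BO's own. Ben Yahmed et al. (2026b) ask whether LinUCB needs valid confidence sets at all, and our last theorem addresses that route for POP-BO. For estimation with a fixed design, Chatterjee (2014) showed that constrained least squares can be minimax suboptimal.

**Our contributions.**

- **Threshold size.** For Matérn kernels, a threshold of order $t^{d/(2\nu+2d)}$ is sufficient and necessary for coverage with a margin. Necessity holds along POP-BO's own trajectory.
- **Exact regret.** We determine the best Matérn regret under such coverage, with no logarithmic gap. We also determine the exact regret of the $\sqrt t$ threshold used in the experiments of Xu et al. (2024).
- **A lower bound without coverage.** We give $d$ points on which POP-BO does not even query the optimum in $d^2$ rounds, although the optimum is better than every other point by a constant. The threshold may be data-dependent, non-monotone and chosen with knowledge of the true function.

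## 2. Problem Statement

The goal is to maximize an unknown function $f$ over a compact set $\mathcal X\subset\mathbb R^d$. Starting from a given $x_0$, round $t$ compares a new point $x_t$ with $x_{t-1}$.

**Assumption 2.1.** The kernel $k$ is continuous, with $k(x,x)\le1$ on $\mathcal X$. The function $f$ lies in the ball $\mathcal B$ of radius $B$ in the reproducing kernel Hilbert space of $k$.

**Assumption 2.2.** Given the past and $x_t$, the outcome $\mathbf 1_t\in\{0,1\}$ has mean $\sigma(f(x_t)-f(x_{t-1}))$, where $\sigma(u)=1/(1+e^{-u})$.

Let $\ell_t(g)$ be the log-likelihood of $g$ on the first $t$ comparisons. POP-BO forms the set
$$\mathcal C_t=\{g\in\mathcal B:\ \ell_t(g)\ge\max_{\mathcal B}\ell_t-\beta_t\}$$
and selects
$$(x_{t+1},g_t)\in\arg\max_{x\in\mathcal X,\ g\in\mathcal C_t}\ g(x)-g(x_t).\tag{1}$$
We write $A_t$ for the optimal value in (1). The cumulative regret is $R_T=\sum_{t=1}^T(\max_{\mathcal X} f-f(x_t))$.

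A *threshold rule* chooses $\beta_t$ from the history up to round $t$. It may also depend on $T$ and on $f$. The smallest threshold for which $f\in\mathcal C_t$ is
$$W_t=\max_{\mathcal B}\ell_t-\ell_t(f).$$
For a fixed $\zeta\in(0,1)$, we define *coverage with a margin* as the event
$$\mathcal E_T=\{W_t\le\zeta\beta_t\ \text{ for all } t\le T\}.$$

**Remark 2.3 (The margin).** The constant $\zeta$ may be arbitrarily close to $1$. Any threshold that is valid for all sampling rules, such as that of Xu et al. (2024), has this margin after division by $\zeta$.

## 3. High Confidence Set

**Notations.** Let $\phi(x)=k(x,\cdot)$ and $z_t=\phi(x_t)-\phi(x_{t-1})$. Define
$$\gamma(n,\lambda)=\sup\ \log\det\Big(I+\lambda^{-1}\sum_{i=1}^n z_i\otimes z_i\Big),\qquad \Gamma_n=\min\{\lambda\in\{1,2,\dots\}:\gamma(n,\lambda)\le\lambda\},$$
where the supremum is over the feature differences of any $n$ pairs of points. The quantity $\Gamma_n$ is the critical information gain of Du et al. (2021). For Matérn kernels we take $\mathcal X=[0,1]^d$ and write
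$$a=\frac{d}{2\nu+2d}.$$
Let $\operatorname{osc}f=\max_{\mathcal X}f-\min_{\mathcal X}f$, and fix $\delta\in(0,1)$. Unless stated otherwise, positive constants $c,C$ may depend on $k,d,B,\zeta,\delta$, but not on $T$, $f$ or the threshold rule. All proofs are in the appendices.

### 3.1 A Sufficient Threshold

**Theorem 3.1 (Sufficient Threshold).** There is $C_B\ge1$, depending only on $B$, such that for any sampling rule and any $n$, with probability at least $1-\delta$,
$$W_t\le C_B\big(\Gamma_n+\log(1/\delta)\big)\quad\text{for all }t\le n.$$
For a Matérn kernel, with probability at least $1-\delta$, we have $W_t\le Ct^a$ for all $t\ge1$.

This follows from standard self-normalized concentration, with the regularizer tuned as in Whitehouse et al. (2023).

### 3.2 A Necessary Threshold

**Theorem 3.2 (Necessary Threshold).** Let $k$ be a Matérn kernel. There is $c_0\in(0,1)$ with the following property. Suppose that $\|f\|\le B/2$ and $\operatorname{osc}f\le(c_0T^{a-1})^{\nu/(2\nu+d)}$. Run POP-BO with any nondecreasing threshold rule $\beta_t\ge1$ and any tie-breaking. Then
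$$\mathbb P\big(\mathcal E_T\text{ holds, and }\beta_t<c_0(t/2)^a\text{ for some }t\le T\big)\le\delta.$$

Intuitively, a small valid threshold defeats itself. It makes the algorithm spread its queries over many small cells. The likelihood can then be raised by fitting the noise in each cell, and the total gain exceeds the threshold.

The difficulty is that an adaptive algorithm might leave each cell when its accumulated noise is near zero. Lem. C.1 shows that this cannot hide the $\ell_1$ norm of the noise.

## 4. Theoretical Analysis

### 4.1 Regret Bound

The following bound is the benchmark for our lower bounds.

**Theorem 4.1 (Cumulative Regret Bound).** With the constant threshold $\beta_t=\zeta^{-1}C_B(\Gamma_T+\log(1/\delta))$, with probability at least $1-\delta$, the event $\mathcal E_T$ holds and
$$R_T\le C\,\Gamma_T\sqrt T.$$

### 4.2 Kernel-Specific Exact Rates

**Theorem 4.2 (Exact Matérn Regret).** Let $k$ be a Matérn kernel, with any $\nu>0$ and $d\ge1$. Let $T$ be sufficiently large.

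1. There is $f\in\mathcal B$ such that, for every nondecreasing threshold rule $\beta_t\ge1$ and every tie-breaking,
$$\mathbb P\Big(\mathcal E_T\text{ holds, and }R_T<c\,T^{\frac{\nu+2d}{2\nu+2d}}\Big)\le\delta.$$

2. Let $\beta_t=\bar\beta t^p$, where either $a<p<1$ and $\bar\beta>0$, or $p=a$ and $\bar\beta$ is sufficiently large. For every $f\in\mathcal B$, with probability at least $1-\delta$,
$$R_T\le C\,T^{1-\frac{(1-p)\nu}{2\nu+d}}.$$
For some $f\in\mathcal B$, the reverse inequality holds with $c$ in place of $C$, with probability at least $1-\delta$. In this part the constants also depend on $p$ and $\bar\beta$.

The choice $p=a$ gives $\mathcal E_T$ by Thm. 3.1 and attains the bound in part 1. Tab. 1 compares the exponents.

*Table 1. Exponent of $T$ in the worst-case Matérn regret.*

| Method | Exponent | $\nu=5/2,\ d=2$ |
|---|---|---|
| POP-BO, bound of Xu et al. (2024) | above $3/4$ | no sublinear bound |
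| POP-BO with $\beta_t\propto\sqrt t$ (exact) | $\frac{3\nu+2d}{4\nu+2d}$ | $0.821$ |
| POP-BO, best threshold in Thm. 4.2 (exact) | $\frac{\nu+2d}{2\nu+2d}$ | $0.722$ |
| Kayal et al. (2025), on a fine grid (upper bound) | $\frac{\nu+d}{2\nu+d}$ | $0.643$ |

**Remark 4.3 (Sharper Concentration).** Part 1 applies to the oracle rule $\beta_t=\max\{1,\zeta^{-1}\max_{s\le t}W_s\}$, for which $\mathcal E_T$ always holds. The gap between the last two rows therefore remains even when $W_t$ is known exactly.

### 4.3 A Lower Bound Without Coverage

In practice, thresholds are tuned with no regard to coverage. The next theorem shows that the bound of Thm. 4.1 cannot in general be improved by such tuning.

**Theorem 4.4 (Lower Bound for Arbitrary Tuning).** Fix $B$, $\delta$, and a linear, squared exponential or Matérn kernel. There are constants $c,C,d_0$, independent of $d$ and $T$, with the following property. For all $d\ge d_0$ and $T\ge d^2$, there are a $d$-point domain $\mathcal X\subset\mathbb R^d$ with $\Gamma_T\le d$ and a function $f$ with $\|f\|\le B/2$ such that:

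1. One point $x^\star$ is better than every other point by at least $cd/\sqrt T$.
2. Start POP-BO at any $x_0\ne x^\star$, break ties between points uniformly at random, and use any threshold rule with $\beta_t\ge C\log d$. Then, with probability at least $1-\delta$, the point $x^\star$ is not queried in the first $T$ rounds. In particular,
$$R_T\ge c\,d\sqrt T.$$

For comparison, expected regret $\mathcal O(\sqrt{dT})$ is achievable in $d$-armed dueling bandits (Saha and Gaillard, 2022). This carries over to our protocol, since any duel can be played as two consecutive queries.

The domain consists of $d-1$ equally good *decoys* and an optimum whose prior uncertainty is smaller by a constant factor. One would expect the algorithm to sample the decoys until their uncertainty falls below that of $x^\star$. However, the maximum likelihood estimator uses its whole norm to fit the noise on the decoys. Any norm given to $x^\star$ then costs likelihood. So the confidence interval at $x^\star$ shrinks together with the others, *although $x^\star$ has never been observed*.

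**Remark 4.5 (Reported Solution).** The reporting scheme of Xu et al. (2024) returns a queried point, so it also misses $x^\star$. At $T=d^2$ its suboptimality is a constant.

## 5. Conclusion and Future Work

We have determined the best Matérn regret of POP-BO under nondecreasing thresholds that cover with a margin. We have also shown that the general bound $\Gamma_T\sqrt T$ cannot be improved by abandoning coverage. In both cases other algorithms do polynomially better with the same feedback, so the loss is due to the algorithm.

Two cases remain open. Our Matérn lower bound on the cube does not treat thresholds that violate the margin. Thm. 4.4 does not treat thresholds below $C\log d$, and its domain is scaled with the horizon.

## A. Preliminaries

Let $\xi_t=\mathbf 1_t-\sigma(\langle f,z_t\rangle)$, and define
$$S_t=\sum_{l\le t}\xi_lz_l,\qquad V_t=\sum_{l\le t}z_l\otimes z_l,\qquad \|u\|_t^2=\langle u,V_tu\rangle.$$
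Put $m=\sigma'(2B)$. Then $m\le|\xi_t|\le1$, and $m\le\sigma'\le1/4$ on $[-2B,2B]$. By Taylor's theorem, whenever $f+u\in\mathcal B$,
$$\langle S_t,u\rangle-\tfrac18\|u\|_t^2\ \le\ \ell_t(f+u)-\ell_t(f)\ \le\ \langle S_t,u\rangle-\tfrac m2\|u\|_t^2.\tag{2}$$

We first record the usual elliptical potential argument for a subset of rounds.

**Lemma A.1.** Let $b\ge1$, and let $\mathcal I$ be a set of rounds in which $W_t\le\beta_t\le b$. Then, with $C$ depending only on $B$,
$$\sum_{t\in\mathcal I}\langle g_t-f,z_{t+1}\rangle^2\le Cb\log\det\Big(I+b^{-1}\sum_{t\in\mathcal I}z_{t+1}\otimes z_{t+1}\Big).$$

*Proof.* Both $f$ and $g_t$ lie in $\mathcal C_t$. Strong concavity at their midpoint gives
$$\max_{\mathcal B}\ell_t\ge\ell_t\big(\tfrac{f+g_t}2\big)\ge\max_{\mathcal B}\ell_t-b+\tfrac m8\|g_t-f\|_t^2.$$
Let $U_t=bI+\sum_{l\in\mathcal I,\,l<t}z_{l+1}\otimes z_{l+1}$. Since $U_t\preceq bI+V_t$, we get $\|g_t-f\|_{U_t}^2\le(4B^2+8/m)b$.

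The numbers $y_t=\|z_{t+1}\|^2_{U_t^{-1}}$ lie in $[0,4]$, so $y_t\le3\log(1+y_t)$. These logarithms sum to the stated log-determinant. The Cauchy–Schwarz inequality finishes the proof. ∎

In the rest of this appendix $k$ is a Matérn kernel, and $\eta=d/(2\nu+d)$. The spectral density satisfies $\hat k(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. Hence the RKHS norm is equivalent to the norm of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$.

The next lemma is a localized form of the known information gain rate (Vakili et al., 2021).

**Lemma A.2.** If $n$ pairs have all their endpoints in one cube of side $h\le1$, then
$$\log\det\Big(I+\lambda^{-1}\sum_{i\le n}z_i\otimes z_i\Big)\le C\log(1+4n/\lambda)+C(nh^{2\nu}/\lambda)^\eta.$$
In particular, $\gamma(n,\lambda)\le C(n/\lambda)^\eta$ and $\Gamma_n\le Cn^a$.

*Proof.* The map $\phi(x)\mapsto e^{i\omega\cdot x}$ extends to an isometry into $L^2(\hat k)$. Let $x$ range over a cube of side $r\le 1$. For $|\omega|\le1/r$, replace $e^{i\omega\cdot x}$ by its Taylor polynomial in $x$ of degree $\lfloor\nu\rfloor$ about the center. For other $\omega$, replace it by zero. The squared error is at most
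$$C\int_{|\omega|\le1/r}(r|\omega|)^{2\lfloor\nu\rfloor+2}\,\hat k+\int_{|\omega|>1/r}\hat k\ \le\ Cr^{2\nu}.$$
Project these approximations onto the image of the isometry. All features of the cube then lie within $Cr^\nu$ of a subspace of dimension at most $D=D(\nu,d)$.

Now split the given cube into $J^d$ equal cubes. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\sum_iz_i\otimes z_i$ satisfy
$$\sum_{j>DJ^d}\mu_j\le Cn(h/J)^{2\nu},\qquad\text{so}\qquad\mu_{2DJ^d}\le Cnh^{2\nu}J^{-2\nu-d}.$$
Hence $\mu_j\le Cnh^{2\nu}j^{-1/\eta}$ for $j\ge2D$, while $\mu_j\le4n$ for all $j$. The first claim follows from $\int_0^\infty\log(1+yx^{-1/\eta})\,dx=Cy^\eta$. For the other claims, take $h=1$ and note that $\eta/(1+\eta)=a$. ∎

**Bumps.** We use bump functions in the manner of Scarlett et al. (2017). Fix a smooth $\psi\ge0$ with maximum $1$ and compact support in $(0,1)^d$. For $1/r\in\mathbb N$, split $[0,1]^d$ into $N=r^{-d}$ cells of side $r$. Let $u_j$ be the copy of $\psi$ rescaled to cell $j$. For every $y\in\mathbb R^N$,
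$$\Big\|\sum_jy_ju_j\Big\|\le C_1r^{-\nu}|y|_2.\tag{3}$$
Indeed, the supports are disjoint, so the $H^s$ norm is at most $Cr^{d/2-s}|y|_2$ for integer $s\ge0$. Hölder's inequality in the Fourier domain extends this to $s=\nu+d/2$.

Write $s_j(t)=\langle S_t,u_j\rangle$ and $v_j(t)=\|u_j\|_t^2$. Note that $\sum_jv_j(t)\le2t$.

**Lemma A.3.** Suppose that $\|f\|\le B/2$ and $W_t\le\zeta\beta_t$. Let $H>0$ satisfy $3C_1Hr^{-\nu}\le B$. If three cells have $H^2v_j(t)\le(1-\zeta)\beta_t$, then $A_t\ge H-\operatorname{osc}f$.

*Proof.* Two of the three bumps, say $u_i$ and $u_j$, vanish at $x_t$. Let $u=\pm H(u_i-u_j)$, with the sign chosen so that $\langle S_t,u\rangle\ge0$. Then $\|u\|\le B/2$ by (3), and $\|u\|_t^2\le4(1-\zeta)\beta_t$. By (2), $f+u\in\mathcal C_t$. For either sign, $\max u=H$ and $u(x_t)=0$. ∎

## B. Proofs of Thm. 3.1 and Thm. 4.1

We use the self-normalized inequality in Hilbert space (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). The noise $\xi_t$ is conditionally $1/2$-sub-Gaussian. So for fixed $\lambda>0$, with probability at least $1-\delta$, for all $t$,
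$$\|S_t\|^2_{(V_t+\lambda I)^{-1}}\le\tfrac14\log\det(I+V_t/\lambda)+\tfrac12\log(1/\delta).$$

*Proof of Thm. 3.1.* Take $\lambda=\Gamma_n$ and $U=V_t+\lambda I$. If $f+u\in\mathcal B$, then $\|u\|\le2B$, and (2) gives
$$\ell_t(f+u)-\ell_t(f)\le\|S_t\|_{U^{-1}}\|u\|_U-\tfrac m2\|u\|_U^2+2mB^2\lambda\le\frac{\|S_t\|_{U^{-1}}^2}{2m}+2mB^2\lambda.$$
This proves the first claim. For the second, apply the first with $n=2^j$ and failure probability $\delta2^{-j}$ for each $j\ge1$, and use Lem. A.2. ∎

*Proof of Thm. 4.1.* Thm. 3.1 gives $\mathcal E_T$. Whenever $f\in\mathcal C_t$, optimality in (1) implies
$$\max_{\mathcal X} f-f(x_{t+1})\le\langle g_t-f,z_{t+1}\rangle.\tag{4}$$
Let $b\ge\Gamma_T$ be the constant threshold. Lem. A.1 and the Cauchy–Schwarz inequality give $R_T\le C\sqrt{Tb\,\gamma(T,b)}$, and $\gamma(T,b)\le\Gamma_T$. ∎

## C. Proof of Thm. 3.2

We first show that no sampling rule can hide the noise. The proof is a discrete form of Tanaka's formula.

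**Lemma C.1.** Fix $n$, $r$ and $L\ge2$. For any sampling rule,
$$\mathbb P\Big(v_j(n)\ge L^2\text{ for at least }\tfrac N2\text{ cells, and }\sum_j|s_j(n)|<\tfrac18m^2LN\Big)\le\exp\Big(-\frac{m^4L^2N^2}{512\,n}\Big).$$

*Proof.* Let $D_{j,t}=s_j(t)-s_j(t-1)=\xi_t\langle u_j,z_t\rangle$. Then
$$|D_{j,t}|\le1,\qquad\sum_j|D_{j,t}|\le2,\qquad\sum_{l\le t}D_{j,l}^2\ge m^2v_j(t).$$
Let $t_j$ be the first $t\le n$ with $|s_j(t)|\ge L$ or $v_j(t)\ge L^2$. Set $t_j=n$ if there is none. Define predictable weights in $[-1,1]$ by
$$h_{j,t}=\begin{cases}s_j(t-1)/L,&t\le t_j,\\ \operatorname{sign}s_j(t-1),&t>t_j.\end{cases}$$
Expanding the square before $t_j$, and using the convexity of $|\cdot|$ after $t_j$, we obtain
$$\sum_{t\le t_j}h_{j,t}D_{j,t}\le\frac{s_j(t_j)^2-m^2v_j(t_j)}{2L},\qquad\sum_{t_j<t\le n}h_{j,t}D_{j,t}\le|s_j(n)|-|s_j(t_j)|.$$
Since $|s_j(t_j)|\le L+1\le3L/2$, it follows that
$$|s_j(n)|-\sum_{t\le n}h_{j,t}D_{j,t}\ \ge\ \frac{|s_j(t_j)|}4+\frac{m^2v_j(t_j)}{2L}.$$
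The right side is always nonnegative. It is at least $m^2L/2$ if $v_j(n)\ge L^2$.

Therefore, on the event in the lemma, $\sum_{t\le n}\sum_jh_{j,t}D_{j,t}\le-m^2LN/8$. This sum is a martingale with increments bounded by $2$, and Azuma's inequality gives the result. ∎

***Main proof.*** The constants below do not depend on $c_0$, which we take sufficiently small.

Suppose that the event in the theorem occurs. By monotonicity, there is a smallest power of two $n\le T$ with $\beta_n<b:=c_0n^a$. Then $b>1$ and $n\ge2$. By the minimality of $n$,
$$b/2\le\beta_t\le b\quad\text{for }n/2\le t\le n.$$
Put $w=(b/n)^{1/(2\nu+d)}$. Then $w\le c_0^{1/(2\nu+d)}$ and $\operatorname{osc}f\le w^\nu$.

*The queries are spread out.* By Lem. A.1 and Lem. A.2,
$$\sum_{n/2\le t<n}\langle g_t-f,z_{t+1}\rangle^2\le Cb(n/b)^\eta=Cnw^{2\nu}.$$
So some $t\in[n/2,n)$ has $A_t\le C_2w^\nu$. Let $H=(C_2+2)w^\nu$, and let $r$ be the smallest reciprocal of an integer with $3C_1Hr^{-\nu}\le B$. For small $c_0$ we have $r\asymp w$ and $N=r^{-d}\ge4$.

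Since $A_t<H-\operatorname{osc}f$, Lem. A.3 shows that all but at most two cells satisfy
$$v_j(n)\ge v_j(t)\ge L^2:=\frac{(1-\zeta)b}{2H^2}.$$
Here $L^2\asymp bw^{-2\nu}\asymp n/N$. In particular, $L\ge2$ for small $c_0$.

*The noise can be fitted.* The numbers $r$ and $L$ are deterministic functions of $n$. By Lem. C.1, we have $\sum_j|s_j(n)|\ge m^2LN/8$, except on an event of probability at most $e^{-cN}$ for each $n$. Take
$$u=\alpha\sum_j\operatorname{sign}(s_j(n))\,u_j,\qquad\alpha=\frac{Br^\nu}{2C_1\sqrt N}.$$
Then $\|u\|\le B/2$ by (3), and $\|u\|_n^2\le4n\alpha^2$. By (2),
$$W_n\ge\tfrac18\alpha m^2LN-\tfrac12n\alpha^2\ge c\sqrt{bN}-Cb.$$
Because $(1-a)\eta=a$, we have $N/b\asymp c_0^{-1-\eta}$. For small $c_0$ this gives $W_n>b>\beta_n$, which contradicts $\mathcal E_T$.

It remains to sum the exceptional probabilities. Number the powers of two with $c_0n^a>1$ by $i=0,1,\dots$. The $i$-th has $b\ge2^{ia}$, so the sum is at most $\sum_{i\ge0}\exp(-c2^{ia}/c_0)$. This is at most $\delta$ for small $c_0$. ∎

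## D. Proof of Thm. 4.2

The next lemma follows the strategy of Wang and Zhang (2023). Unresolved bumps keep the optimistic value large, and a local log-determinant bound limits the queries near the peak.

**Lemma D.1.** Fix $b_0>0$ and $p\in(0,1)$, and let $b=b_0T^p$. For large $T$, there is $f$ with $\|f\|\le B/2$ and $\operatorname{osc}f\le(b/T)^{\nu/(2\nu+d)}$ that has the following property. On every trajectory with $\beta_t\ge b$ and $W_t\le\zeta\beta_t$ for all $T/2\le t<T$,
$$R_T\ge cT(b/T)^{\nu/(2\nu+d)}.$$

*Proof.* Write $w(\beta)=(\beta/T)^{1/(2\nu+d)}$. For a small constant $\epsilon$, let $h=1/\lceil1/(\epsilon w(b))\rceil$. Let $f$ be $\Delta$ times the bump on one cell $Q$ of side $h$, where $\Delta=Bh^\nu/(2C_1)$. Then $\|f\|\le B/2$ and $\Delta\asymp w(b)^\nu$. For small $\epsilon$, also $\Delta\le w(b)^\nu$.

Fix $t\in[T/2,T)$, and put $w_t=\min\{1,w(\beta_t)\}\ge w(b)$. Use cells of side $r=1/\lceil4/w_t\rceil$, so that $w_t/5\le r\le w_t/4$. Three of them have
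$$v_j(t)\le2T/(N-2)\le4Tw_t^d.$$
So Lem. A.3 applies with $H=c_3w_t^\nu$, where $c_3$ is small and independent of $\epsilon$. For small $\epsilon$ we get
$$\langle g_t-f,z_{t+1}\rangle\ge A_t-\Delta\ge c_3w_t^\nu-2\Delta\ge\tfrac12c_3w_t^\nu.\tag{5}$$

Call such a round *inner* if $x_t,x_{t+1}\in Q$. In an inner round, the spectral representation gives $\|z_{t+1}\|^2\le Ch^{\min(\nu,1)}$. Since $\|g_t-f\|\le2B$, inequality (5) forces $w_t\le T^{-c}$ for large $T$. In particular, $1\le\beta_t\le T$.

Group the inner rounds according to the power of two $b'$ with $\beta_t\in(b'/2,b']$. There are $\mathcal O(\log T)$ groups. Consider a group of size $n'\ge1$, and let $w=w(b')$, so that $h\le w\le2T^{-c}$. By (5), Lem. A.1 and Lem. A.2,
$$n'w^{2\nu}\le Cb'\big(\log T+(Th^{2\nu}/b')^\eta\big)\le CTw^{2\nu+d}\big(\log T+w^{-d\eta}\big).$$
Hence $n'\le CTw^{d(1-\eta)}\log T$, and the total number of inner rounds is $o(T)$.

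The remaining $T/2-o(T)$ comparisons each contain a query outside $Q$, where $f=0$. Each query belongs to at most two comparisons. Thus $R_T\ge T\Delta/5$ for large $T$. ∎

***Main proof.*** For part 1, take $f$ from Lem. D.1 with $b=c_0(T/4)^a$. This $f$ satisfies the hypotheses of Thm. 3.2. Outside an event of probability $\delta$, the event $\mathcal E_T$ therefore implies $\beta_t\ge b$ for $T/2\le t\le T$. Lem. D.1 gives the claim, because $(1-a)\nu/(2\nu+d)=\nu/(2\nu+2d)$.

For part 2, Thm. 3.1 gives a constant $t_0$ such that, with probability at least $1-\delta$, we have $W_t\le\zeta\beta_t$ for all $t\ge t_0$. On this event, (4), Lem. A.1 and Lem. A.2 yield
$$R_T\le2Bt_0+C\sqrt{T\beta_T(T/\beta_T)^\eta}\le CT(\beta_T/T)^{\nu/(2\nu+d)}.$$
Lem. D.1 with $b=\bar\beta(T/2)^p$ gives the matching lower bound. ∎

## E. Proof of Thm. 4.4

We use a large constant $K$ and a small constant $\iota$. Both depend only on the kernel parameters, $B$ and $\delta$. Put
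$$M=d-1,\qquad\tau=\frac{\iota M}{\sqrt T}\le\iota,\qquad\Lambda_0=K\log M,\qquad\Lambda_t=\max\{\Lambda_0,\tau\sqrt t\}.$$
We assume $\beta_t\ge3\Lambda_0$, which corresponds to $C=3K$ in the theorem.

### E.1 The instance

Let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^d$. The domain consists of the point $re_0/2$, labeled $0$, and the decoys $re_i$, labeled $i=1,\dots,M$.

For each of the three kernels, $\|\phi(x)-\phi(x')\|^2=\Psi(|x-x'|)$, where $\Psi$ is continuous, increasing and independent of $d$. Define $r$ and $\kappa>0$ by
$$\Psi(\sqrt2\,r)=2\tau^2/B^2,\qquad\Psi(\sqrt5\,r/2)=(1+\kappa^2)\tau^2/B^2.$$
Let $\nu'=\min(\nu,1)$ for a Matérn kernel, and $\nu'=1$ otherwise. As $y\to0$, $\Psi(y)$ is asymptotic to a constant times $y^{2\nu'}$, with an extra factor $\log(1/y)$ when $\nu=1$. So $1+\kappa^2\to2(5/8)^{\nu'}\in[5/4,2)$ as $\tau\to0$. For small $\iota$ we thus have $1/3\le\kappa\le\bar\kappa$, where $\bar\kappa<1$ depends only on the kernel.

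POP-BO depends only on the differences $g(x)-g(x')$ that are attainable with $g\in\mathcal B$. These are determined by the pairwise feature distances. We may therefore work with the equivalent model
$$g(0)=\kappa\tau\theta_0,\qquad g(i)=\tau\theta_i\quad(1\le i\le M),\qquad|\theta|_2\le1.$$
Let $f$ correspond to $\theta=e_0/2$. Then $\|f\|\le B/2$, and point $0$ is better than every decoy by $\kappa\tau/2\ge\tau/6$. Bounding the log-determinant by the trace gives $\gamma(T,\lambda)\le2\iota^2M^2/(B^2\lambda)$. So $\Gamma_T\le d$ for small $\iota$.

Suppose that the first $t$ comparisons are between distinct decoys. Their outcomes $\epsilon_l=2\cdot\mathbf 1_l-1$ are then fair signs. Up to an additive constant, the log-likelihood is $\mathcal L(\theta)=\langle s,\theta\rangle-\mathcal Q(\theta)$, where
$$s=\frac\tau2\sum_{l\le t}\epsilon_l(e_{x_l}-e_{x_{l-1}}),\qquad\mathcal Q(\theta)=\sum_{l\le t}q\big(\tau(\theta_{x_l}-\theta_{x_{l-1}})\big),\qquad q(y)=\log\cosh\frac y2.$$
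We have $0\le q''\le1/4$, and $y^2/10\le q(y)\le y^2/8$ for $|y|\le2$.

Let $n_i$ be $\tau^2$ times the number of these comparisons that involve $i$. With $\Lambda=\Lambda_t$, call time $t$ *regular* if

- (R1) $\max_in_i\le\Lambda/100$,
- (R2) $|s|_\infty\le\varsigma:=\sqrt{\Lambda\log M}$,
- (R3) $\big||s|_2^2-t\tau^2/2\big|\le\Lambda^2/4$.

### E.2 One step of the algorithm

**Lemma E.1.** Let $t\le T$ be regular and $\beta_t\ge3\Lambda_0$. Every maximizing point in (1) is a decoy other than $x_t$. Moreover, either there are at least $M/2$ maximizing points, or every maximizing point $x$ has $n_x\le\Lambda/200$.

*Proof.* By (R1), on the unit ball,
$$0\preceq\nabla^2\mathcal Q\preceq\frac{\Lambda}{200}I,\qquad|\nabla\mathcal Q(\theta)|_2\le\frac\Lambda{200},\qquad|\nabla\mathcal Q(\theta)|_\infty\le\frac\Lambda{200}|\theta|_\infty.\tag{6}$$

Suppose first that $\Lambda=\Lambda_0$. By (R3) and (6), $\mathcal L$ varies by at most $3\Lambda_0$ over the ball, so the confidence set is the whole ball. The advantage of each of the other $M-1$ decoys is $\sqrt2\,\tau$. That of point $0$ is only $\sqrt{1+\kappa^2}\,\tau$, and the lemma follows.

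Now suppose that $\Lambda=\tau\sqrt t>\Lambda_0$. By (R3), $\Lambda/2\le|s|_2\le\sqrt3\,\Lambda/2$. Put $\rho=\sqrt{\Lambda_0/\Lambda}\le1$, so that $\varsigma=\rho\Lambda/\sqrt K$.

*Step 1: the maximum likelihood estimator.* By (6), $\Lambda/4\le|\nabla\mathcal L|_2\le\Lambda$ on the ball. So a maximizer $\hat\theta$ of $\mathcal L$ is a unit vector, and $\nabla\mathcal L(\hat\theta)=\lambda\hat\theta$ with $\lambda\in[\Lambda/4,\Lambda]$. It follows that $\hat\theta_0=0$. By (R2) and (6), also $|\hat\theta|_\infty\le5\varsigma/\Lambda$.

We have $\langle\hat\theta,\hat\theta-\theta\rangle\ge\frac12|\theta-\hat\theta|_2^2$ on the ball, with equality on the sphere. Therefore
$$\mathcal L(\hat\theta)-\mathcal L(\theta)\ge\tfrac\Lambda8|\theta-\hat\theta|_2^2\quad\text{if }|\theta|_2\le1,\tag{7}$$
$$\mathcal L(\hat\theta)-\mathcal L(\theta)\le\Lambda|\theta-\hat\theta|_2^2\quad\text{if }|\theta|_2=1.\tag{8}$$

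Take a decoy $y\ne x_t$, and normalize $\hat\theta+\frac\rho2e_y$ to unit length. The result is within $\rho$ of $\hat\theta$, so it lies in the confidence set by (8). For large $K$ this gives
$$A_t\ge\tfrac23\tau\big(\rho/2-10\rho/\sqrt K\big)\ge\tau\rho/4.$$
In particular, $x_t$ is not a maximizing point.

*Step 2: the optimistic function.* Let $(x,\theta)$ be optimal in (1). Put $v=e_x-e_{x_t}$ if $x$ is a decoy, and $v=\kappa e_0-e_{x_t}$ if $x=0$. Slater's condition holds because $\beta_t>0$. So there are $\mu_1,\mu_2\ge0$ with
$$v+\mu_1\nabla\mathcal L(\theta)=\mu_2\theta.$$
Outside the coordinates $x$ and $x_t$, the gradient has norm at least $\Lambda/2-2\varsigma-\Lambda/200\ge\Lambda/4$. Hence $\mu_1\le4\mu_2/\Lambda$. Since $v\neq0$, this forces $\mu_2>0$. Put $\alpha=1/\mu_2$.

Step 1 implies $|\theta|_\infty\ge\rho/8$, so $\varsigma\le8\Lambda|\theta|_\infty/\sqrt K$. By (6), for large $K$,
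$$|\theta-\alpha v|_\infty\le4\varsigma/\Lambda+|\theta|_\infty/50\le|\theta|_\infty/40.$$
Since $|v|_\infty=1$, we conclude that
$$|\theta|_\infty\le2\alpha,\qquad|\theta-\alpha v|_\infty\le\frac\alpha{20},\qquad\varsigma\le\frac{16\alpha\Lambda}{\sqrt K},\qquad|\hat\theta|_\infty\le\alpha.\tag{9}$$

*Step 3: exchanging two coordinates.* Call a decoy $y\ne x_t$ *light* if $n_y\le8\iota\Lambda$. Since $\sum_in_i=2t\tau^2\le2\iota M\Lambda$, at least $3M/4-1\ge M/2$ decoys are light.

Take a light $y\ne x$, and let $\theta'$ be $\theta$ with coordinates $x$ and $y$ exchanged. The norm is unchanged. By (9), the likelihood changes as follows.

- The linear term changes by at most $8\varsigma\alpha\le128\alpha^2\Lambda/\sqrt K$.
- The comparisons involving $y$ increase $\mathcal Q$ by at most $2n_y\alpha^2\le16\iota\alpha^2\Lambda$.
- Consider a comparison of $x$ with some $j\ne y$, which can exist only if $x$ is a decoy. If $j\ne x_t$, the absolute coordinate difference drops from at least $0.9\alpha$ to at most $0.1\alpha$. If $j=x_t$, it drops from at least $1.9\alpha$ to at most $1.1\alpha$. In both cases this term of $\mathcal Q$ decreases by at least $\tau^2\alpha^2/20$.

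Put $\varepsilon=128/\sqrt K+16\iota$. Then
$$\mathcal L(\theta')-\mathcal L(\theta)\ge\alpha^2\Big(\frac{(n_x-n_y)_+}{20}-\varepsilon\Lambda\Big).\tag{10}$$

Suppose that $x$ is a decoy with $n_x>\Lambda/200$. For small $\varepsilon$, the point $x$ is not light and the right side of (10) is positive. So $(y,\theta')$ is feasible in (1) and has the same objective value. Hence every light decoy is a maximizing point.

*Step 4: the optimum is not selected.* Suppose that $x=0$. Since $\mathcal L$ does not depend on $\theta_0$, Step 2 gives $\theta_0=\kappa\alpha$. By (7),
$$\beta_t\ge\Lambda\kappa^2\alpha^2/8\ge\Lambda\alpha^2/72.$$
Put $\omega=72\varepsilon<1$. By (10), $\mathcal L(\hat\theta)-\mathcal L(\theta')\le(1+\omega)\beta_t$. By concavity, $\theta''=(1-\omega)\theta'+\omega\hat\theta$ lies in the confidence set. By (9),
$$\theta''_y-\theta''_{x_t}\ \ge\ \theta_0-\theta_{x_t}-6\omega\alpha\ =\ A_t/\tau+\big(\kappa(1-\kappa)-6\omega\big)\alpha.$$
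The last term is positive for small $\varepsilon$. This contradicts the definition of $A_t$. ∎

### E.3 Main proof

Time $0$ is regular. Let $t^\dagger$ be the first time at which one of (R1)–(R3) fails, with $t^\dagger=T$ if there is no failure up to $T$. By Lem. E.1 and induction, the first $t^\dagger$ comparisons are between distinct decoys. It suffices to bound the probability of a failure by $\delta$.

We use the maximal Azuma–Hoeffding inequality in the following form. If each $h_l$ is determined before the fair sign $\epsilon_l$, and $\sum_lh_l^2\le V$, then
$$\mathbb P\Big(\max_t\Big|\sum_{l\le t}\epsilon_lh_l\Big|\ge y\Big)\le2e^{-y^2/(2V)}.$$

For $j\ge0$, let $\lambda=2^j\Lambda_0$, and let epoch $j$ consist of the times $t\le T$ with $\lambda\le\Lambda_t<2\lambda$. At most $1+\log_2M$ epochs are nonempty. Fix one, let $\bar t$ be its last time, and stop all processes at $\min(t^\dagger,\bar t)$. Note that
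$$\bar t\tau^2\le\min\{4\lambda^2,\ 2\iota M\lambda\}.$$
We bound the probability that the first failure occurs in this epoch.

*Failure of (R2).* Up to the stopping time, $n_i\le\lambda/50+\tau^2\le\lambda/40$. The coordinate $s_i$ is a sum of the above form with $V=\lambda/160$. So it reaches $\sqrt{\lambda\log M}$ in absolute value with probability at most $2M^{-80}$.

*Failure of (R3).* We have
$$|s(t)|_2^2-\frac{t\tau^2}2=\sum_{l\le t}\epsilon_l\,\tau\big(s_{x_l}(l-1)-s_{x_{l-1}}(l-1)\big).$$
By (R2) at time $l-1$, each squared coefficient is at most $8\tau^2\lambda\log M$. So we may take $V=32\lambda^3\log M$. The sum reaches $\lambda^2/4$ in absolute value with probability at most $2\exp(-2^jK/1024)$.

*Failure of (R1).* Let $Z_i(t)$ count the rounds up to $t$ in which $i$ is drawn from a tie among at least $M/2$ points. By Lem. E.1, any other selection of $i$ up to round $t$ is made when $n_i\le\Lambda_t/200$. Each visit contributes to at most two comparisons. Counting from the last such selection, or from the start if there is none, gives
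$$n_i(t)\le\Lambda_t/200+2\tau^2(1+Z_i(t)).$$
For large $K$, a failure therefore requires $Z_i\ge\lambda/(500\tau^2)$.

Ties are broken uniformly, so $Z_i$ is stochastically dominated by a $\mathrm{Binomial}(\bar t,2/M)$ variable. Its mean is at most $4\iota\lambda/\tau^2$. The Chernoff bound gives $\mathbb P(Z_i\ge y)\le2^{-y}$ when $y$ is at least six times this mean. For small $\iota$ and large $K$, the failure probability for each $i$ is thus at most $2^{-\lambda/500}\le M^{-80}$.

Summing over decoys and epochs, the total failure probability is at most
$$3M^{-79}(1+\log_2M)+2\sum_{j\ge0}\exp(-2^jK/1024).$$
This is at most $\delta$ for large $K$ and $d_0$. On the complementary event, $x_1,\dots,x_T$ are all decoys, and
$$R_T\ge T\tau/6=\iota(d-1)\sqrt T/6.\qquad∎$$
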